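# ON THE NUMBER OF BIG-Γ MODELS AND SMOOTHING PATHS NEEDED FOR THE $P_0$ MATRIX LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ye remarked that it seems hard to give a solvable $P_0$ matrix linear complementarity problem a Big-Γ model that keeps the $P_0$ property and has a bounded solution set. We determine how many such models are needed. The problems have order $n$ and a solution with $e^Tt\le\Gamma$. The models may have any size, but must depend continuously on the data. If each model is assigned a closed class of problems, such as all those with a solution in a given closed region, then $2^{n-3}$ models are necessary and $2^n$ are sufficient. Without closedness, the least number is $n^2+O(n)$. The latter count also holds for smoothing paths that are continuous in the data, if their smallest residual must tend to zero uniformly on compact sets of problems. No complexity hypothesis is used.

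**Key words.** linear complementarity problem, $P_0$ matrix, smoothing path, topological complexity.

**AMS subject classifications.** 90C33, 65H20, 55M30.

## 1. Introduction.

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for $t$ such that
$$t\ge0,\qquad s=Mt+q\ge0,\qquad t^Ts=0.$$
We call $M$ a $P_0$ matrix if its principal minors are nonnegative, and a $P$ matrix if they are positive. Equivalently, $M$ is a $P_0$ matrix if every $t\ne0$ has a component $t_i\ne0$ with $t_i(Mt)_i\ge0$ [4]. Monotone matrices are examples.

A monotone LCP with a solution can be embedded in a monotone LCP with a bounded solution set, by means of a large bound $\Gamma$ on the variables [11]. A $P_0$ matrix LCP with a nonempty bounded solution set can be solved by following the regularization path [8, 14]. Chen and Ye [3] sought a common extension to all solvable $P_0$ matrix problems. With $\Gamma>0$ fixed, their setting is the following.

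**Assumption 1.1.** *$M$ is a $P_0$ matrix, and LCP$(M,q)$ has a solution with $e^Tt\le\Gamma$.*

Their model has a bounded solution set but loses the $P_0$ property, and they commented that it appears difficult to have both [3, section 2]. The model has at most two smooth paths, which agree in $t$. They proved existence and convergence of these paths under further boundedness conditions.

The general $P_0$ matrix LCP is NP-complete [10], and recent work still quotes this as the obstacle to going beyond sufficient matrices [12]. But NP-completeness gives only a conditional obstacle, and none for models that are large or expensive to construct. There is also a topological obstacle, which the next example illustrates.

**Example 1.1.** For $-1\le\theta\le1$, let
$$M=\begin{pmatrix}0&0&0\\-2&1&0\\-1&1&0\end{pmatrix},\qquad q=\begin{pmatrix}\max(\theta,0)\\1\\ \min(\theta,0)\end{pmatrix}.$$
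Assumption 1.1 holds with $\Gamma=5$. The solutions have $t_1=0$ when $\theta>0$, and $t_1\ge1-\theta$ when $\theta<0$. Both kinds occur at $\theta=0$. Every $t$ with $t_1=\frac12$ has $\|\min(t,Mt+q)\|_\infty\ge\frac14$. Hence a sufficiently accurate approximate solution cannot depend continuously on $\theta$.

One may respond by using several models, or several paths, and asking only that one of them succeed on each problem. We show that under Assumption 1.1 the cost is as follows. Models and paths are required to be continuous in the data; precise definitions are in section 2.

1. If each model is assigned a closed class of problems, the least number of models lies between $2^{n-3}$ and $2^n$, for $n\ge4$. Thus one model per complementary cone is optimal within a factor of 8.
2. If the classes are arbitrary, the least number lies between $(n-36)^2$ and $n^2+n+1$, for $n\ge37$. The same holds for paths whose smallest residual tends to zero uniformly on compact sets of problems.
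3. If a model is drawn at random from a finite list, the best worst-case probability of success lies between $3/(16(n+1))$ and $2/(n-1)$, for $n\ge4$.

One model, or one path, suffices for monotone problems, and also for $P_0$ matrix problems with bounded solution sets. On the other hand, the constructions behind statements 1–3 work for arbitrary matrices. So once boundedness is dropped, the $P_0$ property does not improve the order of any of these quantities. We stress that the results count models and paths, not arithmetic operations.

Counting continuous local solution maps goes back to Schwarz [15]. Smale [16] and Vassiliev [19] used it to bound the branching of algorithms for polynomial roots. We know of no earlier count of this kind for complementarity problems. Our examples build on the use of triangular matrices in [10], and on the repeated folding familiar from pivoting methods [13] and neural networks [17]. The main new step is to construct a $P_0$ matrix problem whose solution components are created or destroyed by $n^2-O(n)$ independent perturbations, all of which preserve the $P_0$ property.

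Section 2 defines models and paths. Section 3 proves the negative parts of statements 1 and 3, and section 4 proves that of statement 2. Section 5 gives the matching constructions.

Throughout, $\|\cdot\|$ is the maximum norm and $e$ is the vector of ones. A problem is written $d=(M,q)$, its set of solutions $t$ is $S_0(M,q)$, and
$$\operatorname{res}(d,t)=\|\min(t,Mt+q)\|.$$
We write $\mathcal L$ for the set of all problems of order $n$ having a solution with $e^Tt\le\Gamma$, and $\mathcal P\subset\mathcal L$ for those satisfying Assumption 1.1. Both sets are closed.

## 2. Models and paths.

Let $\mathcal C$ be a class of problems of order $n$.

A *model* on $\mathcal C$ consists of an integer $m$ and continuous maps
$$d\mapsto N(d)\in R^{m\times m},\qquad d\mapsto p(d)\in R^m,\qquad (d,x)\mapsto\tau(d,x)\in R^n,$$
where $d\in\mathcal C$ and $x\in R^m$. The model *solves* $d$ if

- $N(d)$ is a $P_0$ matrix;
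- $S_0(N(d),p(d))$ is nonempty and bounded;
- $\tau(d,x)$ is a solution of $d$ for every $x\in S_0(N(d),p(d))$.

Nothing is required at the problems that the model does not solve.

The usual promise of a Big-Γ model is to solve every problem that has a solution in a specified region. If the region is a closed subset of $\{(t,s):t\ge0,\ e^Tt\le\Gamma\}$, these problems form a closed class. This is the reason for considering closed classes separately.

A *path* is a continuous map $(d,\varepsilon)\mapsto t(d,\varepsilon)\in R^n$ defined on an arbitrary subset of $\mathcal C\times(0,1]$. Paths $t^1,\dots,t^K$ *solve* $\mathcal C$ if
$$\min_k\ \operatorname{res}(d,t^k(d,\varepsilon))\to0\quad\text{as }\varepsilon\to0,\quad\text{uniformly on compact subsets of }\mathcal C. \tag{2.1}$$
Here an undefined point has residual $\infty$.

For example, the path of [3] satisfies $t>0$ and $t_i(Mt+q+\varepsilon r)_i=\varepsilon^2$, where $r=e-Me-q$. Its residual is at most $(1+\|r\|)\varepsilon$. So for this path, (2.1) asks only that it exist on an interval $(0,\varepsilon^0]$ that is uniform on compact sets of problems. Remark 5.1 shows that some uniformity is needed for a lower bound.

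The following facts are known [7, 9, 14]. We include the short degree argument.

**LEMMA 2.1.** *Let $N$ be a $P_0$ matrix and let $S_0(N,p)$ be nonempty and bounded. Then $S_0(N,p)$ is connected. Moreover, if $N_j$ are $P_0$ matrices, $(N_j,p_j)\to(N,p)$ and $x^j\in S_0(N_j,p_j)$, then $\{x^j\}$ is bounded and its accumulation points lie in $S_0(N,p)$.*

*Proof.* Let $F(x)=\min(x,Nx+p)$. The $P_0$ property implies that $F_\delta(x)=F(x)+\delta x$ is injective for $\delta>0$.

Let $U$ be a bounded open set containing a zero of $F$ and having none on its boundary. For any zero $x$ of $F$ and all small $\delta$,
$$\deg(F,U,0)=\deg(F_\delta,U,F_\delta(x)).$$
The right side is $\pm1$ if $x\in U$, and $0$ otherwise. Hence the left side is nonzero, and $U$ contains every zero. This proves connectedness.

Now take for $U$ a ball containing $S_0(N,p)$. For large $j$, the map $\min(x,N_jx+p_j)$ has no zero on $\partial U$ and has nonzero degree on $U$. By the same argument, all its zeros lie in $U$. The last assertion follows by continuity. □

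**PROPOSITION 2.2.** *One model, and also one path, solves each of the following classes:*

1. *the monotone problems in $\mathcal P$;*
2. *the problems in $\mathcal P$ with bounded solution sets.*

*Proof.* Let $t(d,\varepsilon)$ solve LCP$(M+\varepsilon I,q)$. Since $M+\varepsilon I$ is a $P$ matrix, this defines a path, and its residual is at most $\varepsilon\|t(d,\varepsilon)\|$.

In case 2, Lemma 2.1 gives (2.1), and each problem is its own model.

In case 1, let $t^*$ be a solution with $e^Tt^*\le\Gamma$. Monotonicity gives $(t-t^*)^Tt\le0$ on the path. So $\|t\|_2\le\Gamma$, and (2.1) follows. For the model take
$$N=\begin{pmatrix}M&e\\-e^T&1\end{pmatrix},\qquad p=\begin{pmatrix}q\\ \Gamma\end{pmatrix},\qquad \tau(d,(t,\alpha))=t.$$
It is monotone and strictly feasible, so its solution set is nonempty and bounded [4]. One solution is $x^*=(t^*,0)$. Every solution $x=(t,\alpha)$ satisfies $\alpha^2\le(x-x^*)^TN(x-x^*)\le0$, and hence $t$ solves $d$. □

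Let $\theta\mapsto d(\theta)$ be a continuous family of problems, indexed by a subset of a Euclidean space. A *labelling* is a locally constant map from $\{(\theta,t):t\text{ solves }d(\theta)\}$ to a finite set.

**LEMMA 2.3.** *Fix a labelling and a model, and let $X$ be the set of $\theta$ for which the model solves $d(\theta)$. For each $\theta\in X$, all solutions delivered by the model have the same label. This label is locally constant on $X$.*

*Proof.* The delivered solutions form a connected set by Lemma 2.1, so they have one label.

Let $\theta^j\to\theta$ in $X$, and choose solutions $x^j$ of the model at $\theta^j$. By Lemma 2.1, every subsequence has a further subsequence converging to a solution of the model at $\theta$. Along it, continuity of $\tau$ shows that the labels eventually equal the label at $\theta$. □

## 3. An exponential lower bound.

Our problems have three groups of variables, called *free variables*, *gates* and *tests*. In this order,
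$$M=\begin{pmatrix}0&0&0\\ *&G&0\\ *&*&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\ *\\ *\end{pmatrix}, \tag{3.1}$$
where $G$ is a $P$ matrix. Thus $M$ is a $P_0$ matrix.

A free variable may take any nonnegative value. A test imposes a linear inequality $s_i\ge0$; its own variable occurs in no row and may be set to zero. For a gate $(t_j,s_j)$, put
$$a_j=t_j-s_j,\qquad m_j=t_j+s_j=2t_j-a_j.$$
Then
$$m_j-|a_j|=2\min(t_j,s_j), \tag{3.2}$$
so the complementarity conditions of the gate say that $m_j=|a_j|$. We specify its row $s_j=t_j-a_j$ by prescribing the affine function $a_j$. If each $a_j$ involves only earlier variables, then $G$ is unit lower triangular.

Each family below has solutions that are bounded uniformly in the parameter. Multiplying $q$ by a small positive constant scales solutions and residuals by that constant, and places the family in $\mathcal P$. We therefore ignore $\Gamma$ in sections 3 and 4.

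A *chain* of length $g$ has one free variable $v$ and $g+1$ gates, with
$$a_0=v-2^g,\qquad a_i=m_{i-1}-2^{g-i},\quad i=1,\dots,g. \tag{3.3}$$
For $\sigma=(\sigma_0,\dots,\sigma_{g-1})\in\{\pm1\}^g$, define
$$\pi_0=1,\qquad \pi_k=\sigma_0\cdots\sigma_{k-1},\qquad b_j=\pi_j\sum_{k=j+1}^g2^{g-k}\pi_k. \tag{3.4}$$
The map $\sigma\mapsto(\pi_1,\dots,\pi_g)$ is a bijection of $\{\pm1\}^g$.

**LEMMA 3.1.** *For any $\xi\in R^g$, the linear system*
$$a_i=\sigma_{i-1}a_{i-1}-2^{g-i}-\xi_i\quad(i=1,\dots,g),\qquad a_g=0 \tag{3.5}$$
*has the unique solution $a_j=b_j+\pi_j\sum_{k>j}\pi_k\xi_k$. For $j<g$, the number $b_j$ is an odd integer of sign $\sigma_j$. The map $\sigma\mapsto b_0$ is a bijection onto the odd integers between $-2^g$ and $2^g$.*

*Proof.* Multiplying equation $i$ by $\pi_i$ gives
$$\pi_{i-1}a_{i-1}-\pi_ia_i=\pi_i(2^{g-i}+\xi_i).$$
Summing over $i>j$ gives the formula. In (3.4) the first term of the sum outweighs all the others, so $b_j$ has sign $\pi_j\pi_{j+1}=\sigma_j$. Only the last term is odd. The final assertion is the uniqueness of binary expansions. □

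Let $g=n-3\ge1$. For $\theta\in[-1,1]^g$, let $d(\theta)$ consist of one chain and the single test
$$-m_g+\sum_{j=0}^{g-1}\bigl(\theta_ja_j-|\theta_j|m_j\bigr)\ge0. \tag{3.6}$$
This is a continuous family of lower triangular problems of order $n$.

**LEMMA 3.2.** *The signs $\sigma$ of $a_0,\dots,a_{g-1}$ form a labelling of this family. The problem $d(\theta)$ has a solution with label $\sigma$ if and only if $\theta_j\sigma_j\ge0$ for all $j$.*

*Proof.* At a solution, $m_j=|a_j|$, so each term of (3.6) is nonpositive. Thus (3.6) is equivalent to $a_g=0$ and $\theta_ja_j\ge0$ for all $j<g$.

Choose $\sigma$ with $\sigma_ja_j=|a_j|$. Lemma 3.1 gives $a_j=b_j\ne0$ for $j<g$, so the signs are well defined and locally constant. Conversely, if $\theta_j\sigma_j\ge0$ for all $j$, then $v=b_0+2^g$ and $t_j=\max(b_j,0)$ give a solution. □

**THEOREM 3.3.** *Let $n\ge4$. Suppose that $\mathcal P$ is the union of $K$ closed classes, and that for each class there is a model solving all its problems. Then $K\ge2^{n-3}$.*

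*Proof.* Fix $\sigma\in\{\pm1\}^g$. By Lemma 3.2, all solutions of $d(\sigma/j)$, $j=1,2,\dots$, have label $\sigma$. Some class contains infinitely many of these problems. Being closed, it also contains $d(0)$. By Lemma 2.3, its model has label $\sigma$ at $\theta=0$. A model has at most one label there, so distinct $\sigma$ require distinct models. □

The same family limits what a random choice of model can achieve, with no closedness condition.

**THEOREM 3.4.** *Let $n\ge4$. If every problem in $\mathcal P$ is solved by at least $\rho K$ members of a list of $K$ models, then $\rho\le2/(n-1)$.*

*Proof.* For $j=0,\dots,g$ we construct an open set $V_j\subset(-1,1)^g$ and a point $\theta^j\in V_j$ such that

- the components of $\theta^j$ with indices $j,\dots,g-1$ are zero;
- at least $j\rho K/2$ models solve no $d(\theta)$ with $\theta\in V_j$.

Start with $V_0=(-1,1)^g$ and $\theta^0=0$.

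Given $V_j$ and $\theta^j$ with $j<g$, at least $\rho K$ models solve $d(\theta^j)$, and none of them has been counted yet. At least half of them have the same label component $\sigma_j$. By Lemma 2.3, we may shrink $V_j$ around $\theta^j$ so that each of these models keeps its label wherever it succeeds in $V_j$. By Lemma 3.2, they all fail throughout
$$V_{j+1}=\{\theta\in V_j:\sigma_j\theta_j<0\}.$$
A small change in component $j$ of $\theta^j$ gives a suitable $\theta^{j+1}\in V_{j+1}$.

At $\theta^g$, at least $g\rho K/2$ models fail and at least $\rho K$ succeed. Hence $\rho\le2/(g+2)=2/(n-1)$. □

## 4. A quadratic lower bound.

We now allow each model or path to succeed on an arbitrary set of problems. The topological tool is the following lemma. Covering arguments of this kind are used in the theory of replicable learning [1, 2], and we claim no novelty for it.

**LEMMA 4.1.** *Let $W\subset R^D$ be finite, and let $X_1,\dots,X_K$ be arbitrary sets covering the Euclidean unit sphere $S\subset R^D$. Suppose that $w_k:X_k\to W$ is locally constant and $\theta^Tw_k(\theta)>0$ on $X_k$, for each $k$. Then $K\ge D$.*

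*Proof.* Let $X_{kw}=w_k^{-1}(w)$ and
$$O_{kw}=\{\theta\in S:\ \theta^Tw>0,\ \operatorname{dist}(\theta,X_{kw})<\operatorname{dist}(\theta,X_k\setminus X_{kw})\},$$
where the distance to the empty set is $\infty$. These sets are open, and for fixed $k$ they are pairwise disjoint. Local constancy gives $X_{kw}\subset O_{kw}$, so they cover $S$. Put
$$f(\theta)=\sum_{k,w}\operatorname{dist}(\theta,S\setminus O_{kw})\,w.$$
Then $\theta^Tf(\theta)>0$. Hence $f/\|f\|_2$ is homotopic to the identity of $S$, and so is onto.

Each $f(\theta)$ lies in the span of at most $K$ members of $W$. Finitely many proper subspaces cannot cover $S$, so $K\ge D$. □

To apply the lemma we need a sphere of problems of large dimension. Take eight chains of length $g=h+1$, where $h\ge1$, and distinguish them by superscripts $\mu,\nu\in\{1,\dots,8\}$. Call $\sigma\in\{\pm1\}^{8g}$ *balanced* if $\sum_\mu b_0^\mu=0$.

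The parameter $\theta$ has components $\theta_{ij}^{\mu\nu}$ with $1\le i,j\le h$. We omit those with $\mu=\nu$ and $|i-j|\le1$, and read omitted components as zero. The number of components is
$$D=64h^2-8(3h-2)\ge(8h-2)^2. \tag{4.1}$$
Let $w(\sigma)\in R^D$ have the components $\pi_i^\mu b_j^\nu$.

**LEMMA 4.2.** *The vectors $w(\sigma)$ with $\sigma$ balanced affinely span $R^D$.*

*Proof.* Suppose that $F=\theta^Tw(\sigma)$ is constant on the balanced sign vectors. We show that $\theta=0$.

Let $L=2^g-1$. By Lemma 3.1, the signs of chain $\mu$ are encoded by
$$x_\mu=(b_0^\mu+L)/2\in\{0,\dots,L\},$$
and balance means $\sum_\mu x_\mu=4L$. Regard $\pi_i$ and $b_j$ as functions of $x$. Then
$$F=\sum_\mu F_\mu(x_\mu)+\sum_{\mu<\nu}F_{\mu\nu}(x_\mu,x_\nu),$$
where, for $\mu\ne\nu$,
$$F_\mu(x)=\sum_{i,j}\theta^{\mu\mu}_{ij}\pi_i(x)b_j(x),$$
$$F_{\mu\nu}(x,y)=\sum_{i,j}\bigl(\theta_{ij}^{\mu\nu}\pi_i(x)b_j(y)+\theta_{ij}^{\nu\mu}b_j(x)\pi_i(y)\bigr).$$

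The square-free monomials in $\pi_1,\dots,\pi_g$ are linearly independent functions. The linear form $b_0$ involves $\pi_g$, while $b_1,\dots,b_h$ are nonzero quadratic forms with disjoint sets of monomials. Hence
$$1,\ b_0,\ \pi_1,\dots,\pi_h,\ b_1,\dots,b_h$$
are linearly independent. Let $\Delta$ denote the forward difference in $x$. The kernel of $\Delta^2$ is spanned by $1$ and $b_0$, so
$$\Delta^2\pi_1,\dots,\Delta^2\pi_h,\ \Delta^2b_1,\dots,\Delta^2b_h\quad\text{are linearly independent.} \tag{4.2}$$

First we treat two different chains $\mu,\nu$. Choose two further chains $\mu',\nu'$, and let $x,x',y,y'\in\{0,\dots,L-1\}$. Consider the four choices
$$(x_\mu,x_{\mu'})\in\{(x+1,x'),(x,x'+1)\},\qquad (x_\nu,x_{\nu'})\in\{(y+1,y'),(y,y'+1)\}.$$
They have the same coordinate sum, which lies between $0$ and $4L$. So one setting of the other four chains makes all four choices balanced. With $E_{\mu\nu}=\Delta_x\Delta_yF_{\mu\nu}$, the alternating sum of $F$ over these points is
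$$E_{\mu\nu}(x,y)-E_{\mu\nu'}(x,y')-E_{\mu'\nu}(x',y)+E_{\mu'\nu'}(x',y')=0.$$
Setting $x'=y'=0$ shows that $E_{\mu\nu}$ is a function of $x$ plus a function of $y$. Therefore $\Delta_x^2\Delta_y^2F_{\mu\nu}=0$. By (4.2), $\theta^{\mu\nu}=\theta^{\nu\mu}=0$.

Now $F=\sum_\mu F_\mu(x_\mu)$. Comparing the two choices for $(x_\mu,x_{\mu'})$ gives $\Delta F_\mu(x)=\Delta F_{\mu'}(x')$ for all $x,x'$. Thus $F_\mu$ is affine in $x$, and so contains no cubic monomial in $\pi$. For $1\le i<j<k\le g$, the coefficient of $\pi_i\pi_j\pi_k$ gives
$$2^{g-k}(\theta_{ij}^{\mu\mu}+\theta_{ji}^{\mu\mu})+2^{g-j}\theta_{ki}^{\mu\mu}=0,$$
where $\theta_{gi}^{\mu\mu}=0$. Taking $k=g$ shows that $\theta^{\mu\mu}$ is skew-symmetric. Taking $j=i+1$ then shows that $\theta_{ki}^{\mu\mu}=0$ for $k\ge i+2$. The entries on and next to the diagonal were omitted, so $\theta^{\mu\mu}=0$. □

By Lemma 4.2, the convex hull of these vectors contains a Euclidean ball, say with center $\bar w$ and radius $2\gamma>0$. Hence
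$$\max_{\sigma\text{ balanced}}\theta^T(w(\sigma)-\bar w)\ge2\gamma\qquad\text{for all }\theta\in S. \tag{4.3}$$

For small $\delta>0$ and $\theta\in S$, we couple the chains by replacing (3.3) with
$$a_0^\mu=v^\mu-2^g,\qquad a_i^\mu=m_{i-1}^\mu-2^{g-i}-\xi_i^\mu,\quad i=1,\dots,g, \tag{4.4}$$
where
$$\xi_i^\mu=\delta\sum_{\nu,j}\theta_{ij}^{\mu\nu}a_j^\nu\quad(i\le h),\qquad \xi_g^\mu=0. \tag{4.5}$$
After the substitution $m=2t-a$, this is a linear system for $a$, which is unit triangular at $\delta=0$. For small $\delta$ it therefore defines $a$ as an affine function of $(v,t)$, with coefficients continuous in $\delta\theta$. The resulting block $G$ is close to a fixed unit triangular matrix, so it is a $P$ matrix.

We add the three tests
$$-\sum_\mu m_g^\mu\ge0,\qquad 1-\sum_\mu a_0^\mu\ge0,\qquad \sum_\mu a_0^\mu-\delta(\theta^T\bar w+\gamma)\ge0. \tag{4.6}$$
This gives a continuous family $d(\theta)$, $\theta\in S$, of the form (3.1). Its order is $8(g+2)+3=8h+27$.

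**LEMMA 4.3.** *For all sufficiently small $\delta>0$, the following hold for every $\theta\in S$.*

1. *The problem $d(\theta)$ has a solution, bounded independently of $\theta$.*
2. *At every point with residual at most $\delta^2$, the numbers $a_j^\mu$, $j<g$, are nonzero. Their sign vector $\sigma$ is balanced and satisfies $\theta^T(w(\sigma)-\bar w)>0$.*

*Proof.* All implied constants are independent of $\delta$, $\theta$ and $\sigma$.

For a sign vector $\sigma$, consider the eight systems (3.5), coupled by (4.5). Their joint matrix is nonsingular at $\delta=0$, so it has a uniformly bounded inverse for small $\delta$. The solution $\hat a$ satisfies $\hat a_j^\mu=b_j^\mu+O(\delta)$. In particular, its components with $j<g$ have the signs $\sigma$ and absolute value at least $\frac12$. Lemma 3.1 gives
$$\sum_\mu\hat a_0^\mu=\sum_\mu b_0^\mu+\sum_{\mu,i}\pi_i^\mu\xi_i^\mu=\sum_\mu b_0^\mu+\delta\,\theta^Tw(\sigma)+O(\delta^2). \tag{4.7}$$

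To prove 1, choose $\sigma$ attaining the maximum in (4.3). Set $v^\mu=\hat a_0^\mu+2^g>0$, set the gate variables to $\max(\hat a,0)$, and set the test variables to zero. Then (4.4) holds with $a=\hat a$ and $m=|\hat a|$. The first test holds with equality. By (4.7), the left side of the second test is $1-O(\delta)$, and that of the third is at least $\gamma\delta-O(\delta^2)$. So this point is a solution.

To prove 2, take a point with residual at most $\delta^2$, and choose $\sigma$ with $\sigma_j^\mu a_j^\mu=|a_j^\mu|$ for $j<g$. By (3.2), $m=|a|+O(\delta^2)$. Each left side in (4.6) is at least $-\delta^2$, so the first test gives $a_g^\mu=O(\delta^2)$ for all $\mu$.

Thus $a$ satisfies the coupled system for $\sigma$ up to an error $O(\delta^2)$, and $a=\hat a+O(\delta^2)$. In particular, $a_j^\mu\ne0$ for $j<g$. The other two tests and (4.7) give
$$-O(\delta)\le\sum_\mu b_0^\mu\le1+O(\delta).$$
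The sum is an even integer, so it is zero and $\sigma$ is balanced. The third test now gives
$$\theta^T(w(\sigma)-\bar w)\ge\gamma-O(\delta)>0.\qquad □$$

**THEOREM 4.4.** *Let $n\ge37$. Suppose that $K$ paths solve $\mathcal P$ in the sense of (2.1), or that every problem in $\mathcal P$ is solved by one of $K$ given models. Then $K\ge(n-36)^2$.*

*Proof.* Let $h=\lfloor(n-27)/8\rfloor$, so that $8h\ge n-34$. Fix $\delta$ as in Lemma 4.3, and pad the family to order $n$ with independent rows $s_i=t_i+1$.

In the case of paths, the family is compact. So (2.1) gives an $\varepsilon$ for which the sets
$$X_k=\{\theta\in S:\operatorname{res}(d(\theta),t^k(d(\theta),\varepsilon))\le\delta^2\}$$
cover $S$. By Lemma 4.3 and continuity, the sign vector $\sigma$ of the $k$th path is locally constant on $X_k$.

In the case of models, let $X_k$ be the set on which the $k$th model succeeds. Lemma 4.3 shows that $\sigma$ is a labelling. By Lemma 2.3, the label of the model is locally constant on $X_k$.

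In both cases Lemma 4.1 applies with $w_k=w(\sigma)-\bar w$. By (4.1),
$$K\ge D\ge(8h-2)^2\ge(n-36)^2.\qquad □$$

**Remark 4.1.** The proof uses only one value of $\varepsilon$, and the domains of the paths are arbitrary. Hence it also bounds the topological complexity of [16]. Consider a finite computation tree with continuous operations and arbitrary branching tests. If it returns, for every problem in $\mathcal P$, a point with residual below a sufficiently small constant depending on $n$ and $\Gamma$, then it has at least $(n-36)^2$ leaves.

**Remark 4.2.** An interior feasible point does not help. Add one variable $t_*$ with $s_*=t_*+1$, and add $t_*$ to every free row and every test row of (3.1). The matrix remains $P_0$, and $|t_*|$ is bounded by the residual, so the arguments above still apply. The gates can be made strictly feasible because $G$ is a $P$ matrix [4], and the other rows by taking $t_*$ large. Thus Theorems 3.3, 3.4 and 4.4 hold for strictly feasible problems, with $n-1$ in place of $n$.

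## 5. Sharpness of the bounds.

The constructions of this section work on $\mathcal L$, and hence on $\mathcal P$. Their purpose is to show that the preceding bounds have the right order. They are not efficient algorithms.

**LEMMA 5.1.** *Let $A(d)t\le b(d)$ be a finite system of linear inequalities that depends continuously on $d$ and includes $e^Tt\le\Gamma$. There is a model that is monotone and has a nonempty bounded solution set for every $d$, with the following property. Whenever the system has a nonnegative solution, the model delivers only nonnegative solutions of the system.*

*Proof.* Take
$$N=\begin{pmatrix}0&A^T\\-A&I\end{pmatrix},\qquad p=\begin{pmatrix}0\\ b\end{pmatrix},\qquad\tau(d,(t,y))=t.$$
The matrix is monotone. A pair $(t,y)$ is a solution exactly when $y=\max(At-b,0)$ and $t$ minimizes $\|\max(At-b,0)\|_2^2$ over $t\ge0$. The inequality $e^Tt\le\Gamma$ makes this convex function coercive on the orthant. All the assertions follow. □

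Statement 2 below uses the isolation idea of Valiant and Vazirani [18]; see [5] for limits on isolation in the Boolean setting, which parallel Theorem 3.4. Statements 3 and 4 adapt the classical bound of the genus by the dimension [15].

**THEOREM 5.2.**

1. *$\mathcal L$ is the union of $2^n$ closed classes, each solved by one model.*
2. *There is a finite list of models such that every problem in $\mathcal L$ is solved by at least a fraction $3/(16(n+1))$ of them.*
3. *There are $n^2+n+1$ models such that every problem in $\mathcal L$ is solved by one of them.*
4. *There are $n^2+n+1$ paths, defined on all of $\mathcal L\times(0,1]$, whose smallest residual is always less than $\varepsilon$. For each problem, one of them converges to a solution.*

*All these models are monotone and have nonempty bounded solution sets throughout $\mathcal L$.*

*Proof.* 1. For $J\subset\{1,\dots,n\}$, let $\mathcal C_J$ be the set of problems for which the system
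$$Mt+q\ge0,\qquad (Mt+q)_i\le0\ \ (i\in J),\qquad t_i\le0\ \ (i\notin J) \tag{5.1}$$
has a solution with $t\ge0$ and $e^Tt\le\Gamma$. These sets are nonempty and closed, and their union is $\mathcal L$. Apply Lemma 5.1 to each system.

2. Let $\mathcal A$ be a collection of index sets. For each $J\in\mathcal A$, multiply the inequalities (5.1) by
$$\prod_{J'\in\mathcal A\setminus\{J\}}\operatorname{dist}(d,\mathcal C_{J'}).$$
Apply Lemma 5.1 to all these inequalities together with $e^Tt\le\Gamma$. If $d\in\mathcal C_J$ for exactly one $J\in\mathcal A$, then only that system has a nonzero multiplier, and the model solves $d$.

Choose $j$ uniformly from $\{1,\dots,n+1\}$, and put each $J$ into $\mathcal A$ independently with probability $2^{-j}$. Suppose that $d$ lies in exactly $\ell$ of the classes. For one value of $j$, the number $z=\ell2^{-j}$ lies in $(\frac14,\frac12]$. Given this $j$, exactly one of these classes is selected with probability
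$$z(1-2^{-j})^{\ell-1}\ge z(1-z)\ge\tfrac3{16}.$$
All probabilities are rational, so repeating models produces the required list.

3. We use two standard facts about semialgebraic sets [6]. A semialgebraic family of nonempty sets has a semialgebraic selection. Also, for a semialgebraic map on a nonempty set, the closure of its set of discontinuities is semialgebraic and has smaller dimension than the domain.

Choose a semialgebraic solution $f(d)$ with $e^Tf(d)\le\Gamma$ for each $d\in\mathcal L$. Put $Z_{n^2+n}=\mathcal L$, and let $Z_{k-1}$ be the closure of the set of discontinuities of $f|Z_k$. Then $\dim Z_k\le k$ and $Z_{-1}=\emptyset$, and $f$ is continuous on each $Z_k\setminus Z_{k-1}$.

By Tietze's theorem, extend $f$ from $Z_k\setminus Z_{k-1}$ to a continuous map $f_k:\mathcal L\setminus Z_{k-1}\to[0,\Gamma]^n$. Let $\phi_k(d)=\min(1,\operatorname{dist}(d,Z_{k-1}))$. Then $\phi_kf_k$, extended by zero, is continuous on $\mathcal L$. Lemma 5.1, applied to
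$$\phi_kt=\phi_kf_k,\qquad e^Tt\le\Gamma,$$
gives a model solving every problem in $Z_k\setminus Z_{k-1}$.

4. Let $Y=\mathcal L\times(0,1]$. We construct paths $t^k$ and open sets $U_k\subset Y$ containing $Z_k\times(0,1]$, starting from $U_{-1}=\emptyset$. Let
$$B_k=\{(d,\varepsilon)\in Y:\ d\in Z_k,\ \operatorname{dist}(d,Z_{k-1})\ge\varepsilon\}.$$
The set $B_k\cup\bigl((Z_k\times(0,1])\setminus U_{k-1}\bigr)$ is closed in $Y$, and all its points have $d\in Z_k\setminus Z_{k-1}$. So $f(d)$ is continuous on it. Let $t^k$ be a continuous extension to $Y$, and put
$$U_k=U_{k-1}\cup\{(d,\varepsilon):\operatorname{res}(d,t^k(d,\varepsilon))<\varepsilon\}.$$
This set is open and contains $Z_k\times(0,1]$. Hence $U_{n^2+n}=Y$, which is the residual bound.

Finally, if $d\in Z_k\setminus Z_{k-1}$, then $(d,\varepsilon)\in B_k$ for all small $\varepsilon$, and there $t^k(d,\varepsilon)=f(d)$. □

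**Remark 5.1.** The uniformity in (2.1) cannot be dropped from the path statement of Theorem 4.4. The sets $B_k$ are closed in $Y$ and pairwise disjoint, so $f$ extends from their union to a single path. This path reaches a solution of every problem in $\mathcal L$. By Theorem 4.4, for $n\ge37$ its residual fails to tend to zero uniformly on some compact subset of $\mathcal P$.
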